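\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The approximation threshold of the recoverable robust matroid basis problem under interval discrete budgeted uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recoverable robust matroid basis problem with nonnegative costs is studied, in which at most $\Gamma$ second-stage costs may deviate from their nominal values. It contains the discrete-budget versions of representatives selection, selection and spanning tree. We show that its approximation threshold is exactly~$2$ unless $\mathrm{P}=\mathrm{NP}$. For every fixed $\epsilon>0$, the ratio $2+\epsilon$ is achievable in polynomial time for any matroid given by an independence oracle, while achieving a ratio below~$2$ is NP-hard already for spanning trees of planar graphs. We also give a quasi-polynomial-time approximation scheme for partition matroids and for matroids of bounded branch-width represented over a fixed finite field. It relaxes neither the budget nor the recovery constraint. Consequently, every minor-closed class of matroids represented over a fixed finite field either admits such a scheme or is NP-hard to approximate below~$2$.
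\end{abstract}

\section{Problem formulation}

We study a two-stage problem whose feasible solutions are the bases of a matroid. The matroid has a ground set $E$ of $N$ elements, rank function $\rk$ and rank~$n$. Unless stated otherwise, it is given by an independence oracle. Every $e\in E$ has a first-stage cost $C_e$, a \emph{nominal} second-stage cost $\underline{c}_e$ and a deviation $\Delta_e$, all nonnegative integers. We write $w(A)=\sum_{e\in A}w_e$ and $z^+=\max\{z,0\}$. The characteristic vector of a set $X$ is denoted by $\pmb{x}$.

Let $\mathbb{X}$ be the set of bases. Given $r\in\{0,\dots,n\}$, the neighborhood of $X\in\mathbb{X}$ is
$$\mathbb{X}(X,r)=\{Y\in\mathbb{X}: |X\cap Y|\geq r\},$$
so at most $k=n-r$ elements of $X$ may be exchanged. An \emph{attack} is a set $S\subseteq E$ with $|S|\leq\Gamma$, where the integer $\Gamma$ is the \emph{budget}. It produces the costs $c^S_e=\underline{c}_e+\Delta_e$ for $e\in S$ and $c^S_e=\underline{c}_e$ otherwise. The vectors $\pmb{c}^S$ form the \emph{interval discrete budgeted uncertainty set}~\cite{BS03}. We assume $1\leq\Gamma\leq N$, since $\Gamma=0$ is modeled by zero deviations. The \emph{Recoverable Robust Matroid Basis} problem is
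\begin{equation}
\text{RR-MB: }\min_{X\in\mathbb{X}}\big(C(X)+Q(X)\big),\qquad Q(X)=\max_{|S|\leq\Gamma}\ \min_{Y\in\mathbb{X}(X,r)}c^S(Y).\label{rrmb}
\end{equation}
Its optimal value is denoted by $\mathrm{OPT}$. Both $r$ and $\Gamma$ are part of the input. Computing $Q(X)$ is the \emph{adversarial problem}, and the innermost minimization is the \emph{incremental problem}.

Cycle matroids of graphs give the spanning tree problem. Partition matroids, in which a prescribed number of items is taken from each of several disjoint parts, give \emph{representatives multi-selection}. Its special cases are \emph{selection} (one part) and \emph{representatives selection} (one item from each part).

We now recall what is known about this model, which goes back to~\cite{B11,LLMS09}. Without a budget, it is polynomially solvable for all matroids~\cite{HKZ17a,LPT22}. Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZ26} recently solved representatives selection in strongly polynomial time under a \emph{continuous} budget. Their algorithm enumerates polynomially many candidates for the dual price $\beta$ of the budget. The discrete budget, with which they contrast their result, is much less understood. A compact mixed integer program for selection was given in~\cite{CGKZ18}. Goerigk, Lendl and Wulf~\cite{GLW22} proved that both selection and representatives selection are NP-hard. For spanning trees even the adversarial problem is NP-hard~\cite{NO13}. For $r=0$ it is a form of minimum spanning tree interdiction, whose approximability is studied in~\cite{LWWY26}.

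The published approximation guarantees for the first-stage decision that we are aware of depend on the cost data. For example, Hradovich, Kasperski and Zieli\'nski~\cite{HKZ17b} obtain the ratio $1/\alpha$ for spanning trees when $\underline{c}_e\geq\alpha(\underline{c}_e+\Delta_e)$ for all~$e$. Beck, B\"using and Ljubi\'c~\cite{BBL26} developed exact formulations for the related \emph{$k$-delete problem}, in which discarded elements are not replaced. For matroids it reads
\begin{equation}
\min_{X\in\mathbb{X}}\big(C(X)+Q^-(X)\big),\qquad Q^-(X)=\max_{|S|\leq\Gamma}\ \min_{Y\subseteq X,\,|Y|=r}c^S(Y).\label{kdel}
\end{equation}

In this paper we determine how well RR-MB can be approximated. We construct a polynomial-time approximation scheme for~\eqref{kdel}, which yields the ratio $2+\epsilon$ for RR-MB (Theorem~\ref{thalg}). Any ratio below~$2$ is NP-hard for planar graphs (Theorem~\ref{thhard}). Partition matroids, and matroids of bounded branch-width represented over a fixed finite field, admit a quasi-polynomial-time approximation scheme (Theorem~\ref{thwidth}). This leads to a dichotomy for minor-closed classes over a finite field (Theorem~\ref{thdich}). We leave open whether the last scheme can be made polynomial.

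Under a discrete budget the minimax argument of~\cite{JKZ26} is not available, and a single price does not suffice. A separate price is needed for each of logarithmically many cost scales. We show that these prices lie on a monotone curve and that polynomially many curves suffice. Both of our algorithms start by enumerating them.

\section{Lagrangian reformulation of RR-MB}

Let $\mu(\pmb{w})=\min_{Y\in\mathbb{X}}w(Y)$. For a basis $X$, an attack $S$ and $\lambda\geq 0$, define
\begin{align*}
D_\lambda(X,S)&=\sum_{e\in X}\min\{c^S_e,\lambda\}-k\lambda,\\
H_\lambda(X,S)&=D_\lambda(X,S)+\mu\big((\pmb{c}^S-\lambda\pmb{x})^+\big),
\end{align*}
where the positive part is taken componentwise.

\begin{lemma}\label{llag}
For every basis $X$,
$$Q^-(X)=\max_{|S|\leq\Gamma}\max_{\lambda\geq0}D_\lambda(X,S),\qquad Q(X)=\max_{|S|\leq\Gamma}\max_{\lambda\geq0}H_\lambda(X,S).$$
As functions of $\lambda$, both $D_\lambda$ and $H_\lambda$ are concave, $N$-Lipschitz, nonnegative at~$0$, and nonincreasing for $\lambda\geq\max_e c^S_e$.
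\end{lemma}
\begin{proof}
Fix $S$ and write $\pmb{c}=\pmb{c}^S$. Every $r$-element set $Y\subseteq X$ satisfies $D_\lambda\leq c(Y)$. Equality holds when $Y$ consists of the $r$ cheapest elements of $X$ and $\lambda$ is the largest cost in $Y$, or $\lambda=0$ if $r=0$. This proves the first formula.

The condition $|Y\setminus X|\leq k$ is a matroid constraint. By the matroid intersection theorem (see~\cite{S03}), adding it to the base polytope preserves integrality. Linear programming duality therefore gives
\begin{equation}
\min_{Y\in\mathbb{X}(X,r)}c(Y)=\max_{\lambda\geq0}\big(r\lambda+\mu(\pmb{c}-\lambda\pmb{x})\big).\label{dual}
\end{equation}
The elements of negative weight under $\pmb{w}=\pmb{c}-\lambda\pmb{x}$ lie in $X$. They are independent, so the greedy algorithm takes all of them. The same greedy order is valid for $\pmb{w}^+$. Hence $\mu(\pmb{w})=\mu(\pmb{w}^+)-\sum_{e\in X}(\lambda-c_e)^+$, and the expression maximized in~\eqref{dual} equals $H_\lambda$.

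Thus both functions are minima of affine functions with slopes in $[-k,r]$. Finally, $D_0=0$, $H_0=\mu(\pmb{c})\geq0$, and both equal $c(X)-k\lambda$ for $\lambda\geq\max_e c_e$.
\end{proof}

Let $Q_0=\max_{|S|\leq\Gamma}\mu(\pmb{c}^S)$ be the worst-case second-stage cost under unlimited recovery. It does not depend on $X$. Since $0\leq H_\lambda-D_\lambda\leq Q_0$, Lemma~\ref{llag} implies
\begin{equation}
\max\{Q^-(X),Q_0\}\leq Q(X)\leq Q^-(X)+Q_0.\label{sandwich}
\end{equation}

We next reduce the number of distinct costs. Fix $\epsilon\leq 1/10$ such that $1/\epsilon$ is an integer. Put $\rho=1+\epsilon$, $\eta=\epsilon/N$ and
$$\W=\{0,2,4\}\cup\big(\{\eta\lceil\rho^i\rceil: i=0,1,\dots\}\cap[0,4]\big).$$
This set consists of $L=O(\epsilon^{-1}\log(N/\epsilon))$ multiples of $\eta$. For $z\in[0,4]$, let $\lceil z\rceil_{\W}$ be the least element of $\W$ that is at least $z$. Then
\begin{equation}
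z\leq\lceil z\rceil_{\W}\leq\rho z+\eta.\label{round}
\end{equation}
An instance is \emph{normalized} if all $\underline{c}_e$ and $\Delta_e$ belong to $\W\cap[0,2]$, instead of being integers. A \emph{test for $Q$} is an algorithm for normalized instances with the following two properties:
\begin{itemize}
\item it either fails or returns a basis $X$ with $Q(X)\leq1+6\epsilon$;
\item whenever a basis $X^*$ satisfies $Q(X^*)\leq1$, it returns a basis $X$ with $C(X)\leq C(X^*)$.
\end{itemize}
A test for $Q^-$ is defined in the same way.

\begin{lemma}\label{ltest}
Polynomially many calls of a test for $Q$ give a $(1+O(\epsilon))$-approximate solution to~\eqref{rrmb}. The same holds for $Q^-$ and~\eqref{kdel}.
\end{lemma}
\begin{proof}
The argument is identical in both cases. Consider all $U=\rho^i/2$, $i=0,1,\dots$, up to $1+2\sum_e(\underline{c}_e+\Delta_e)$. For each $U$, replace every nominal cost and every deviation $z$ by $\lceil\min\{2,z/U\}\rceil_{\W}$ and run the test.

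Suppose that it returns $X$. Since $1+6\epsilon<2$, an optimal response to an attack on $X$ pays no cost that has been truncated at~$2$. Thus $Q(X)\leq\lfloor(1+6\epsilon)U\rfloor$ in the original instance. We output the returned basis for which $C(X)+\lfloor(1+6\epsilon)U\rfloor$ is smallest.

Let $X^*$ be optimal. If $Q(X^*)=0$, this remains true after normalization, and $U=1/2$ gives an optimal solution. Otherwise some $U$ satisfies
$$\frac{\rho}{1-2\epsilon}\,Q(X^*)\leq U\leq\frac{\rho^2}{1-2\epsilon}\,Q(X^*).$$
By~\eqref{round}, the second-stage value of $X^*$ after normalization is at most $\rho Q(X^*)/U+2\epsilon\leq1$. Hence the output costs at most $C(X^*)+(1+6\epsilon)U$.
\end{proof}

\section{Properties of the adversarial problem}

Throughout this section the instance is normalized. We first show that the $L$ values $\lambda\in\W$ are sufficient.

\begin{lemma}\label{lscale}
For every basis $X$,
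$$Q(X)\leq\rho\max_{\lambda\in\W}\max_{|S|\leq\Gamma}H_\lambda(X,S)+\epsilon.$$
The same inequality holds with $Q^-$ and $D_\lambda$ in place of $Q$ and $H_\lambda$.
\end{lemma}
\begin{proof}
Fix $S$. By Lemma~\ref{llag}, $H_\lambda$ has a maximizer $\lambda^*\in[0,4]$. Let $\lambda$ be the largest element of $\W$ not exceeding $\lambda^*$. Inequality~\eqref{round} gives $\lambda^*\leq\rho\lambda+\eta$, so $\lambda^*$ is within $\eta$ of $t\lambda$ for some $t\in[1,\rho]$. Concavity and $H_0\geq0$ imply $H_{t\lambda}\leq tH_\lambda$. Therefore $H_{\lambda^*}\leq tH_\lambda+N\eta$. The claim follows because the maximum over $\W$ is nonnegative. The proof for $D_\lambda$ is the same.
\end{proof}

Attacking an element $e$ increases $D_\lambda(X,\cdot)$ by $g_e(\lambda)x_e$, where
$$g_e(\lambda)=\min\{\Delta_e,(\lambda-\underline{c}_e)^+\}.$$
A \emph{price curve} is a map $\beta:\W\to\Rset_+$. Given a price curve and $\lambda\in\W$, define
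\begin{align}
a^\lambda_e&=\min\{\underline{c}_e,\lambda\}+(g_e(\lambda)-\beta(\lambda))^+\nonumber\\
&=\max\big\{\min\{\underline{c}_e,\lambda\},\ \min\{\underline{c}_e+\Delta_e,\lambda\}-\beta(\lambda)\big\},\label{coef}\\
G_\lambda(X)&=\Gamma\beta(\lambda)-k\lambda+a^\lambda(X),\nonumber\\
P_\lambda(X,S)&=\sum_{e\in S}(\beta(\lambda)-g_e(\lambda)x_e)^++\sum_{e\in E\setminus S}(g_e(\lambda)x_e-\beta(\lambda))^+.\label{pen}
\end{align}
Here $G_\lambda$ is the dual bound of Bertsimas and Sim~\cite{BS03}, which is also used in~\cite{BBL26}. We call $P_\lambda\geq 0$ the \emph{penalty} of the attack. From $z^+-(-z)^+=z$ we obtain
\begin{equation}
G_\lambda(X)-P_\lambda(X,S)=D_\lambda(X,S)+\beta(\lambda)(\Gamma-|S|)\geq D_\lambda(X,S).\label{ident}
\end{equation}
For a basis $X$, let $\beta_X(\lambda)$ be the $\Gamma$th largest of the $N$ numbers $g_e(\lambda)x_e$, $e\in E$.

\begin{lemma}\label{ltight}
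If $\beta=\beta_X$, then for every $\lambda\in\W$ and every attack $S$:
\begin{enumerate}[(i)]
\item $G_\lambda(X)\leq Q^-(X)$;
\item $G_\lambda(X)-P_\lambda(X,S)+\mu\big((\pmb{c}^S-\lambda\pmb{x})^+\big)\leq Q(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
An attack on $\Gamma$ elements with the largest values $g_e(\lambda)x_e$ has penalty zero. By~\eqref{ident}, its value $D_\lambda$ equals $G_\lambda(X)$, which proves~(i).

For~(ii), extend $S$ to a set $S'$ of size $\Gamma$ by adding elements with $g_e(\lambda)x_e\geq\beta(\lambda)$. The penalty does not increase and the last term does not decrease. For $S'$ the left-hand side equals $H_\lambda(X,S')$, again by~\eqref{ident}.
\end{proof}

Guessing the $L$ prices independently would take superpolynomial time. The next lemma avoids this.

\begin{lemma}\label{lcurves}
One can list a set $\mathcal{B}$ of at most $2^{5L}=(N/\epsilon)^{O(1/\epsilon)}$ price curves that contains $\beta_X$ for every basis $X$. All values of these curves are multiples of $\eta$ in $[0,4]$.
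\end{lemma}
\begin{proof}
Each function $g_e(\lambda)x_e$ is nondecreasing and $1$-Lipschitz, and so is the $\Gamma$th largest of them. Thus both $\beta_X(\lambda)$ and $\lambda-\beta_X(\lambda)$ are nondecreasing. Moreover, $g_e(\lambda)x_e\in\{0,\Delta_e,\lambda-\underline{c}_e\}$. Hence, for each $\lambda$, at least one of $\beta_X(\lambda)$ and $\lambda-\beta_X(\lambda)$ belongs to $\W$.

It follows that $\beta_X$ is described by a subset $\W'\subseteq\W$ and two nondecreasing sequences with values in $\W$: the values $\beta_X(\lambda)$ on $\W'$, and the values $\lambda-\beta_X(\lambda)$ on $\W\setminus\W'$. There are $2^L$ subsets, and at most $4^L$ choices for each sequence. We list all descriptions that give nonnegative prices.
\end{proof}

\section{Polynomial-time approximation algorithm for RR-MB}

For a fixed price curve, the $k$-delete problem becomes a matroid basis problem with $L$ linear side constraints. Their number is not constant. However, the coefficients~\eqref{coef} lie in $[0,\lambda]$, so their range decays geometrically from one constraint to the next. The following lemma exploits this. It combines the dropping of constraints, familiar from~\cite{BF81}, with the near-integrality of low-dimensional faces of matroid polytopes used in~\cite{GRSZ14}.

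\begin{lemma}\label{lround}
Let $E$ be partitioned into $t$ sets, called types. Let $\pmb{z}$ be a rational point of the base polytope such that $z(T)$ is an integer for every type $T$. Let $\pmb{a}^1,\dots,\pmb{a}^L$ be rational vectors with $|a^j_e-a^j_f|\leq\omega_j$ whenever $e$ and $f$ have the same type. Then one can find in polynomial time a basis $X$ such that $C(X)\leq\pmb{C}\cdot\pmb{z}$ and
$$|a^j(X)-\pmb{a}^j\cdot\pmb{z}|\leq(t+j)\,\omega_j,\qquad j=1,\dots,L.$$
\end{lemma}
\begin{proof}
A face of a base polytope is itself the base polytope of a matroid. Its dimension is the sum of $|K|-1$ over the connected components $K$ of that matroid, and the coordinates of one-element components are constant on it. Hence a face of dimension $d$ has at most $2d$ nonconstant coordinates.

Put $\pmb{z}^{L+1}=\pmb{z}$, and let $\Phi_j$ denote the smallest face of the base polytope containing $\pmb{z}^j$. For $j=L,\dots,0$, choose $\pmb{z}^j$ as a vertex minimizing $\pmb{C}$ over
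$$\{\pmb{y}\in\Phi_{j+1}:\ y(T)=z(T)\text{ for all types }T,\ \ \pmb{a}^i\cdot\pmb{y}=\pmb{a}^i\cdot\pmb{z}\text{ for }1\leq i\leq j\}.$$
This polytope contains $\pmb{z}^{j+1}$, so the cost never increases. It is cut out of $\Phi_{j+1}$ by $t+j$ equations and $\pmb{z}^j$ is its vertex, so $\dim\Phi_j\leq t+j$. For $j=0$ it is a face of the polytope of common bases of the given matroid and a partition matroid. Thus $\pmb{z}^0$ is the characteristic vector of a basis $X$.

The faces are nested, so $\pmb{z}^0\in\Phi_j$ and $\|\pmb{z}^0-\pmb{z}^j\|_1\leq2(t+j)$. The vector $\pmb{z}^0-\pmb{z}^j$ sums to zero on every type. When computing its product with $\pmb{a}^j$, we may therefore shift $\pmb{a}^j$ on each type into $[-\omega_j/2,\omega_j/2]$. Since $\pmb{a}^j\cdot\pmb{z}^j=\pmb{a}^j\cdot\pmb{z}$, the bound follows. The faces and vertices are computable in polynomial time by submodular function minimization and the ellipsoid method (see~\cite{S03}).
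\end{proof}

We now construct a test for $Q^-$. Let $\lambda_1>\dots>\lambda_L$ be the elements of $\W$, and put $\lambda_j=0$ for $j>L$. From $\lceil\rho^i\rceil\leq2\rho^i$ we get $\lambda_j\leq8\rho^{3-j}$. Choose a positive integer $h=O(\epsilon^{-1}\log\epsilon^{-1})$ such that
\begin{equation}
16(i^2+i)\rho^{3-i}\leq\epsilon\quad\text{for all }i\geq h.\label{cutoff}
\end{equation}
Two elements have the same type if they have the same pair $(\max\{\underline{c}_e,\lambda_h\},\max\{\Delta_e,\lambda_h\})$. There are at most $h^2$ types. By~\eqref{coef}, within a type the vector $\pmb{a}^{\lambda_j}$ varies by at most
$$\omega_j=\min\{2\lambda_h,\lambda_j\}.$$
Inequality~\eqref{cutoff} with $i=\max\{h,j\}$ gives $(h^2+j)\,\omega_j\leq\epsilon$.

For every $\beta\in\mathcal{B}$ and every choice of integers $n_T\in\{0,\dots,N\}$, one for each type, solve
\begin{align*}
\min\quad&\pmb{C}\cdot\pmb{z}\\
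\text{s.t.}\quad&\Gamma\beta(\lambda)-k\lambda+\pmb{a}^\lambda\cdot\pmb{z}\leq1,&&\lambda\in\W,\\
&z(T)=n_T,&&\text{for all types }T,\\
&\pmb{z}\text{ in the base polytope}.
\end{align*}
Round each optimal solution by Lemma~\ref{lround}, applied to $\pmb{a}^{\lambda_1},\dots,\pmb{a}^{\lambda_L}$, and return the basis of least first-stage cost. If all the programs are infeasible, the test fails.

Every basis $X$ obtained in this way has $G_\lambda(X)\leq1+\epsilon$ for all $\lambda\in\W$. By~\eqref{ident} and Lemma~\ref{lscale}, $Q^-(X)\leq\rho(1+\epsilon)+\epsilon\leq1+6\epsilon$. Suppose that $Q^-(X^*)\leq1$. By Lemma~\ref{ltight}(i), $X^*$ is feasible for the program with $\beta=\beta_{X^*}$ and $n_T=|X^*\cap T|$. The returned basis therefore has first-stage cost at most $C(X^*)$. The test solves and rounds at most $|\mathcal{B}|(N+1)^{h^2}$ programs, which is polynomial for fixed~$\epsilon$.

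Apply Lemma~\ref{ltest} and rescale $\epsilon$. We get a $(1+\epsilon)$-approximate solution $X$ to~\eqref{kdel}. By~\eqref{sandwich}, the optimal value of~\eqref{kdel} and the number $Q_0$ are both at most $\mathrm{OPT}$, and
$$C(X)+Q(X)\leq C(X)+Q^-(X)+Q_0\leq(1+\epsilon)\mathrm{OPT}+Q_0.$$
This establishes our first result.

\begin{theorem}\label{thalg}
For matroids given by an independence oracle, the $k$-delete problem~\eqref{kdel} has a polynomial-time approximation scheme. For every fixed $\epsilon>0$, a solution to RR-MB of cost at most $(1+\epsilon)\mathrm{OPT}+Q_0\leq(2+\epsilon)\mathrm{OPT}$ can be found in polynomial time.
\end{theorem}

Note that the algorithm never evaluates $Q$, which would be NP-hard.

\section{The RR-MB problem in planar graphs}

We now show that the factor $2$ cannot be improved. In our instances the recovery has to keep one expensive edge of $X$, and it has to pay for one edge that repairs the attack. The hard task is to choose $X$ so that a single edge always serves both purposes. We use four kinds of edges:
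\begin{center}
\begin{tabular}{l|cccc}
&fragile&safe&link&filler\\\hline
$C_e$&0&2&0&0\\
$\underline{c}_e$&0&0&1&2\\
$\Delta_e$&2&0&0&0
\end{tabular}
\end{center}
The fragile edges will form a forest $F$ with $|F|>\Gamma$, and we set $r=|F|-\Gamma+1$. The graph will have a nonempty family of vertex sets, called \emph{islands}, with two properties:
\begin{enumerate}[(a)]
\item exactly $\Gamma$ fragile edges and no safe edge leave each island;
\item after at most $\Gamma$ fragile edges are deleted, the spanning subgraph formed by the remaining fragile and safe edges either is connected or has two components, one of which is an island.
\end{enumerate}
A spanning tree is \emph{good} if it contains $F$, contains no safe edge, and contains for each island a link leaving it.

\begin{lemma}\label{lgap}
A good spanning tree $X$ has $C(X)+Q(X)\leq1$. Every other spanning tree $X$ has $C(X)+Q(X)\geq2$.
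\end{lemma}
\begin{proof}
Let $X$ be good, so that $C(X)=0$, and let $S$ be an attack. Choose a link $f\in X$ that leaves the island separated by $S$ in~(b), or any link of $X$ if no island is separated. The forest $(F\setminus S)\cup\{f\}\subseteq X$ has at least $r$ edges. It extends by safe edges to a spanning tree of second-stage cost~$1$.

Let $X$ be not good. If it contains a safe edge, then $C(X)\geq2$. Otherwise there are two cases.

\emph{Case 1: $F\not\subseteq X$.} Attack $\min\{\Gamma,|X\cap F|\}$ edges of $X\cap F$. At most $|F|-1-\Gamma=r-2$ edges of $X$ then have cost zero, so every response costs at least~$2$.

\emph{Case 2: $F\subseteq X$ and no link of $X$ leaves some island.} Attack the $\Gamma$ fragile edges leaving this island. Only $r-1$ edges of $X$ have cost zero, so every response contains an edge of $X$ of positive cost. It also contains an edge leaving the island, and all such edges have positive cost. Either these are two different edges, or they are one edge that is not a link. In both situations the cost is at least~$2$.
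\end{proof}

We reduce from the NP-complete \textsc{3-Dimensional Matching} problem~\cite{GJ79}. We are given disjoint sets $U_1,U_2,U_3$ of size $q$ and $m$ triples in $U_1\times U_2\times U_3$. We ask for $q$ pairwise disjoint triples. Assume that each $u\in U_3$ occurs in $m_u\geq1$ triples. Create one color for each element of $U_1\cup U_2$ and, following the dummy construction of~\cite{LST90}, $m_u-1$ colors for each $u\in U_3$. Number the colors $1,\dots,p$ and put $\Gamma=4p+1$.

Take the grid with rows $1,\dots,2p$ and columns $0,\dots,3m+1$. Its horizontal edges are fragile and its vertical edges are safe. The islands are the columns $3t-2$ and $3t-1$ for $t=1,\dots,m$. Let $o$ be the top vertex of column~$0$. Join $o$ by a safe edge to the top vertex of every other column that is not an island. Join $o$ to the top vertex of every island by a path of two new edges, the first safe and the second fragile. All these edges are drawn above the grid.

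A link of color $i$ is a diagonal of a cell between rows $2i-1$ and $2i$. For the $t$th triple $(u_1,u_2,u_3)$, add
\begin{itemize}
\item a \emph{left} link of the color of $u_1$ between columns $3t-3$ and $3t-2$;
\item a \emph{middle} link of each color of $u_3$ between columns $3t-2$ and $3t-1$;
\item a \emph{right} link of the color of $u_2$ between columns $3t-1$ and $3t$.
\end{itemize}
Finally, add a filler diagonal to every cell between columns $3m$ and $3m+1$. No cell has two diagonals, so the graph is simple and planar.

Contract the safe edges. The fragile edges then form loops and $m$ triangles with a common vertex $o$, whose other vertices are the islands. In each triangle the two sides at $o$ have multiplicity $2p+1$, and the third side has multiplicity $2p$. This proves~(a) and~(b).

The components of $F$ are the rows, with pendant edges attached to the first one. Hence $F$ together with a set of links is a forest if and only if these links have distinct colors. Any such forest extends to a spanning tree by fillers. Thus a good tree exists if and only if links of distinct colors can touch all islands.

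Given $q$ disjoint triples, use their left and right links. For each $u\in U_3$, use middle links of distinct colors for the other $m_u-1$ triples containing $u$. All islands are touched. Conversely, consider a good tree. For each $u\in U_3$, some triple containing $u$ has no middle link in the tree, so both its left and its right link are in the tree. Since no color is repeated, these $q$ triples are disjoint.

By Lemma~\ref{lgap}, an algorithm with a ratio below~$2$ returns a good tree whenever one exists. Goodness is checkable in polynomial time, so such an algorithm decides \textsc{3-Dimensional Matching}.

If planarity is not required, then $\Gamma=1$ suffices. Consider the NP-complete question of whether a digraph on $\nu\geq2$ vertices has a Hamiltonian $s$-$t$ path~\cite{GJ79}. Connect its vertices by a tree of safe edges. Attach by fragile edges a leaf $v^+$ to each $v\neq t$ and a leaf $v^-$ to each $v\neq s$. These leaves are the islands. Add a link $u^+v^-$ for each arc $(u,v)$ with $u\neq t$ and $v\neq s$. A good tree has $\nu-1$ links, which connect the $\nu$ components of $F$ and touch each of the $2\nu-2$ leaves exactly once. Such sets of links are precisely the Hamiltonian $s$-$t$ paths. We arrive at the following theorem.

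\begin{theorem}\label{thhard}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates RR-MB within a factor smaller than~$2$, even if all costs are in $\{0,1,2\}$. This holds for spanning trees of simple planar graphs, with $\Gamma$ part of the input, and for spanning trees of general graphs with $\Gamma=1$.
\end{theorem}

\section{The RR-MB problem in matroids of bounded branch-width}

A \emph{branch decomposition} is a tree whose inner vertices have degree three and whose leaves are the elements of $E$. Each of its edges splits $E$ into two sets $A$ and $\bar A=E\setminus A$. Its width is the maximum of $\kappa(A)+1$ over these splits, where $\kappa(A)=\rk(A)+\rk(\bar A)-n$. The \emph{branch-width} of the matroid is the least possible width.

Assume that the matroid is given by a matrix over a fixed finite field $\mathbb{F}$ and has branch-width at most a constant $b$. Partition matroids are treated at the end of the section. A decomposition of width $O(b)$ can be found in polynomial time~\cite{OS06}. By \emph{quasi-polynomial} we mean $2^{(\log N)^{O(1)}}$ times a polynomial in the input size, for fixed $\epsilon$, $b$ and $\mathbb{F}$.

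We construct a test for $Q$ by dynamic programming with rounded table entries, a known technique for width parameters (see, e.g.,~\cite{L14}). It cannot be applied to $H_\lambda$ directly, because $D_\lambda$ is a difference of two terms that may far exceed $\mathrm{OPT}$. Identity~\eqref{ident} moves this cancellation into the linear function $G_\lambda$, which we store exactly. Only the penalty and the minimum basis weight are rounded.

Fix $\beta\in\mathcal{B}$. For $\lambda\in\W$ and $X,S\subseteq E$, define the weights $\pmb{w}=\pmb{w}(\lambda,X,S)$ by $w_e=\lceil(c^S_e-\lambda x_e)^+\rceil_{\W}$. For a basis $X$, let
$$V(X)=\max_{\lambda\in\W}\max_{|S|\leq\Gamma}\big(G_\lambda(X)-P_\lambda(X,S)+\mu(\pmb{w}(\lambda,X,S))\big).$$
By~\eqref{ident}, the maximized expression is at least $H_\lambda(X,S)$. Hence, by Lemma~\ref{lscale},
\begin{equation}
V(X)\geq0\quad\text{and}\quad Q(X)\leq\rho V(X)+\epsilon.\label{sound}
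\end{equation}
Suppose that some basis $X^*$ has $Q(X^*)\leq1$. Then $Q_0\leq1$, and~\eqref{round} gives, for every $X$, every $\lambda\in\W$ and every attack $S$,
\begin{equation}
\mu(\pmb{w}(\lambda,X,S))\leq\mu\big((\pmb{c}^S-\lambda\pmb{x})^+\big)+2\epsilon\leq2.\label{mubound}
\end{equation}
If moreover $\beta=\beta_{X^*}$, then Lemma~\ref{ltight} yields
\begin{equation}
V(X^*)\leq1+2\epsilon\quad\text{and}\quad G_\lambda(X^*)\leq1\ \text{ for all }\lambda\in\W.\label{complete}
\end{equation}

We next balance the decomposition in the standard way. The \emph{boundary edges} of a subtree are those joining it to the rest of the tree. Starting from the whole tree, split every subtree with at least two elements as follows.
\begin{itemize}
\item If it has at most two boundary edges, delete an edge that leaves at most two thirds of its elements on either side. Each side has at most three boundary edges.
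\item If it has three boundary edges, delete the vertex at which the paths between them meet. This leaves at most three subtrees, each with two boundary edges.
\end{itemize}
Subtrees without elements are discarded. The element sets of the subtrees are called \emph{pieces}. They form a hierarchy of depth $d=O(\log N)$ with root $E$, singleton leaves and at most three children per piece. The complement of a piece $A$ is a union of at most three sides of edges of the decomposition. Since $\kappa$ is symmetric and subadditive, $\kappa(A)=O(b)$.

Let $\langle Z\rangle$ be the linear span of the columns in $Z$. The \emph{trace} of $Z\subseteq A$ is $\tr_A(Z)=\langle Z\rangle\cap\langle\bar A\rangle$. It is a subspace of $\langle A\rangle\cap\langle\bar A\rangle$, a space with $|\mathbb{F}|^{\kappa(A)}=O(1)$ vectors. For $Z\subseteq A$ and $Z'\subseteq\bar A$, the modular law and the dimension formula give
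\begin{align}
\langle Z\cup Z'\rangle\cap\langle\bar A\rangle&=\tr_A(Z)+\langle Z'\rangle,\label{modular}\\
\rk(Z\cup Z')&=\rk(Z\cup\bar A)-\rk(\bar A)+\dim\big(\tr_A(Z)+\langle Z'\rangle\big).\label{rank}
\end{align}
For $\pmb{w}\in\W^E$, the \emph{signature} $\sigma_A(\pmb{w})$ is the map $\tau\mapsto\tr_A(\{e\in A:w_e\leq\tau\})$ on $\W$. It is determined by the first $\tau$, if any, at which each vector of $\langle A\rangle\cap\langle\bar A\rangle$ appears. Thus a piece has $(L+1)^{O(1)}$ possible signatures. Let also
$$R_A(\pmb{w})=\min_{Y\in\mathbb{X}}w(Y\cap A).$$
Both $\sigma_A$ and $R_A$ depend only on the weights in $A$.

\begin{lemma}\label{llocal}
Let $\pmb{w},\pmb{w}'\in\W^E$.
\begin{enumerate}[(i)]
\item If they agree outside $A$ and $\sigma_A(\pmb{w})=\sigma_A(\pmb{w}')$, then $\mu(\pmb{w}')-\mu(\pmb{w})=R_A(\pmb{w}')-R_A(\pmb{w})$.
\item For every family $\mathcal{A}$ of disjoint pieces, $\sum_{A\in\mathcal{A}}R_A(\pmb{w})\leq\mu(\pmb{w})$.
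\end{enumerate}
\end{lemma}
\begin{proof}
Let $E_\tau=\{e:w_e\leq\tau\}$. The greedy algorithm gives
$$\mu(\pmb{w})=\int_0^\infty\big(n-\rk(E_\tau)\big)\,d\tau,\qquad R_A(\pmb{w})=\int_0^\infty\big(n-\rk(E_\tau\cup\bar A)\big)\,d\tau.$$
By~\eqref{rank}, their difference depends only on $\sigma_A(\pmb{w})$ and the weights outside $A$. This proves~(i). For~(ii), sum the inequalities $R_A(\pmb{w})\leq w(Y\cap A)$, where $Y$ is a basis of minimum weight.
\end{proof}

Let $A$ be a piece, $Z\subseteq A$ and $\lambda\in\W$. The \emph{record} of a set $S\subseteq A$ is
$$\big(|S|,\ \sigma_A(\pmb{w}),\ R_A(\pmb{w}),\ P_A\big),$$
where $\pmb{w}=\pmb{w}(\lambda,Z,S)$, and $P_A$ is the contribution of the elements of $A$ to the penalty~\eqref{pen} with $X=Z$. The numbers $R_A$ and $P_A$ are multiples of $\eta$ in $[0,4N]$. Hence there are polynomially many records.

For given $Z$ and $\lambda$, all attainable records can be computed in polynomial time. Indeed, suppose that the part of $S$ in a child of $A$ is replaced by a set with the same record in that child. Then $|S|$ and $P_A$ do not change. The signature $\sigma_A$ does not change, by~\eqref{modular} applied to the child. The number $R_A$ does not change, by Lemma~\ref{llocal}(i) applied to the child with all weights outside $A$ set to zero. It is therefore enough to proceed upwards in the hierarchy and keep one set for each record. Taking $A=E$ shows that $V(X)$ is computable in polynomial time.

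Put $\delta=\epsilon/(5(d+1))$. Divide the possible values of $R_A$ and $P_A$ into the \emph{ranges} $\{0\}$ and $[\eta(1+\delta)^i,\eta(1+\delta)^{i+1})$, $i\geq0$. The \emph{profile} of $Z\subseteq A$ consists of:
\begin{enumerate}[(P1)]
\item $|Z|$, $\rk(Z\cup\bar A)$ and $\tr_A(Z)$;
\item the numbers $a^\lambda(Z)$, $\lambda\in\W$;
\item for each $\lambda\in\W$, each signature and each pair of ranges, the least size of a set $S\subseteq A$ whose record has this signature and has $R_A$ and $P_A$ in these ranges (or $\infty$ if there is none).
\end{enumerate}
A profile has $(\log N)^{O(1)}$ entries, each with polynomially many possible values. The number of profiles is thus quasi-polynomial. The sizes in (P3) are stored exactly, which is why the budget need not be relaxed.

\begin{lemma}\label{lexchange}
Assume that $Q_0\leq1$, and let $X$ be a basis with $G_\lambda(X)\leq1$ for all $\lambda\in\W$. Let $\mathcal{A}$ be a family of disjoint pieces. Obtain $X'$ from $X$ by replacing $X\cap A$, for each $A\in\mathcal{A}$, with a subset of $A$ that has the same profile. Then $X'$ is a basis, $G_\lambda(X')=G_\lambda(X)$ for all $\lambda\in\W$, and $V(X')\leq V(X)+5\delta$.
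\end{lemma}
\begin{proof}
By (P1) and~\eqref{rank}, each replacement preserves size and rank, so $X'$ is a basis. By (P2), it preserves every $G_\lambda$.

Let $\lambda$ and $S'$ attain $V(X')$, and put $\pmb{w}'=\pmb{w}(\lambda,X',S')$. Inequality~\eqref{mubound} uses only $Q_0\leq1$, so it applies. From $V(X')\geq0$, $G_\lambda(X')\leq1$ and $\mu(\pmb{w}')\leq2$ we get $P_\lambda(X',S')\leq3$.

For each $A\in\mathcal{A}$, consider the record of $S'\cap A$ with respect to $X'\cap A$. By (P3), there is a set $S_A\subseteq A$ with $|S_A|\leq|S'\cap A|$ whose record with respect to $X\cap A$ has the same signature and ranges. Replace each $S'\cap A$ by $S_A$. The resulting set $S$ is an attack, and
$$P_\lambda(X,S)\leq(1+\delta)P_\lambda(X',S')\leq P_\lambda(X',S')+3\delta.$$
Put $\pmb{w}=\pmb{w}(\lambda,X,S)$. Applying Lemma~\ref{llocal}(i) to one piece at a time, and then Lemma~\ref{llocal}(ii) and~\eqref{mubound}, we obtain
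$$\mu(\pmb{w}')-\mu(\pmb{w})=\sum_{A\in\mathcal{A}}\big(R_A(\pmb{w}')-R_A(\pmb{w})\big)\leq\delta\sum_{A\in\mathcal{A}}R_A(\pmb{w})\leq\delta\mu(\pmb{w})\leq2\delta.$$
Hence the pair $(\lambda,S)$ shows that $V(X)\geq V(X')-5\delta$.
\end{proof}

We can now describe the test for $Q$. For each $\beta\in\mathcal{B}$, process the hierarchy upwards. The \emph{candidates} of a leaf are its two subsets. The candidates of any other piece are the unions of stored sets, one from each child. For every profile that occurs, store one candidate of least first-stage cost. Among the sets stored at the root, over all $\beta$, return a basis $X$ of least first-stage cost with $V(X)\leq1+3\epsilon$. If there is none, the test fails. The running time is quasi-polynomial, and~\eqref{sound} gives $Q(X)\leq\rho(1+3\epsilon)+\epsilon\leq1+6\epsilon$.

Suppose that $Q(X^*)\leq1$, and consider $\beta=\beta_{X^*}$. Starting from $X^*$, perform one round for each depth $d,d-1,\dots,0$. In a round, the intersection of the current basis with each piece of that depth is a candidate, because the children of the piece were treated in the previous round. Replace it by the stored set with the same profile. The first-stage cost never increases. By~\eqref{complete} and Lemma~\ref{lexchange}, we end with a basis $X$ stored at the root such that
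$$V(X)\leq1+2\epsilon+5\delta(d+1)=1+3\epsilon.$$
The test is therefore correct.

The same test works for partition matroids, although their branch-width is unbounded. Use a balanced binary hierarchy whose leaves are the parts. A partition matroid is representable over the rationals, and every union of parts $A$ has $\kappa(A)=0$. All traces are thus zero, and the arguments above apply without computing a representation.

Only the leaves need a different treatment. Elements of a part with the same pair $(\underline{c}_e,\Delta_e)$ are interchangeable in the second stage, and there are at most $L^2$ such pairs. The profile of a subset $Z$ of the part depends only on how many elements it takes for each pair. For each vector of these counts we use one candidate, formed by elements of least first-stage cost. Every subset of the part then has the same profile as a stored set of no larger first-stage cost, which is all that the rounds require. Similarly, the record of $S$ depends only on how many elements it takes for each pair inside and outside $Z$. Both enumerations take $N^{O(L^2)}$ time. Together with Lemma~\ref{ltest}, this gives the following theorem.

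\begin{theorem}\label{thwidth}
For every fixed $\epsilon>0$, RR-MB can be approximated within $1+\epsilon$ in quasi-polynomial time for partition matroids, and for matroids of bounded branch-width given by a matrix over a fixed finite field.
\end{theorem}

In particular, the theorem covers selection, representatives multi-selection, and spanning trees in multigraphs of bounded treewidth, for arbitrary $r$ and $\Gamma$.

Geelen, Gerards and Whittle~\cite{GGW07} proved that, for every finite field $\mathbb{F}$ and every planar graph, the $\mathbb{F}$-representable matroids that do not have the cycle matroid of this graph as a minor have bounded branch-width. Combining this with Theorems~\ref{thalg}, \ref{thhard} and~\ref{thwidth}, we obtain the dichotomy.

\begin{theorem}\label{thdich}
Let $\mathbb{F}$ be a finite field, and let $\mathcal{M}$ be a minor-closed class of $\mathbb{F}$-representable matroids, given by matrices over $\mathbb{F}$.
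\begin{enumerate}[(i)]
\item If $\mathcal{M}$ contains the cycle matroids of all planar graphs, then RR-MB on $\mathcal{M}$ is approximable within $2+\epsilon$ in polynomial time for every fixed $\epsilon>0$, and is NP-hard to approximate within any factor smaller than~$2$.
\item Otherwise, RR-MB on $\mathcal{M}$ has a quasi-polynomial-time approximation scheme.
\end{enumerate}
\end{theorem}

\end{document}
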